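\documentclass{amsart}

\usepackage{amssymb, amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\ww}{\mathbf w}
\newcommand{\zz}{\mathbf z}
\newcommand{\ee}{\mathbf e}

\begin{document}

\title[Local controllability of the Fibonacci manipulator]{Local controllability of the Fibonacci manipulator: a scaling range valid for every angle and the sharp small-angle threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the planar robot snake of Lai, Loreti and Vellucci, whose $k$-th link has length $0$ or $f_k/q^k$, with $(f_k)$ the Fibonacci sequence, and turns by $0$ or by $\omega$. Let $\varphi$ be the Golden Ratio. We show that the asymptotic reachable workspace contains a neighborhood of the origin for every $\omega\in(0,\pi)$ if $\varphi<q<5\varphi/4$, and for every $\omega\in(0,\pi/5]$ if $\varphi<q<\varphi^2$. We also identify, by means of lazy expansions in non-integer bases, a critical ratio $q_*\approx 2.72$. For $\varphi<q<q_*$ the property holds at all sufficiently small angles, while for $q>q_*$ it fails at $\omega=2\pi/p$ for all sufficiently large integers $p$.
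\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the local controllability of the planar hyper-redundant manipulator introduced by Lai, Loreti and Vellucci in \cite{LLV}. Each link of this device carries two binary actuators. The first one either retracts the $k$-th link or extends it to the length $f_k/q^k$, where $f_k$ is a Fibonacci number and the scaling ratio $q$ exceeds the Golden Ratio $\varphi$. The second one either aligns the link with its predecessor or turns it by a fixed angle $\omega\in(0,\pi)$. The manipulator is \emph{locally asymptotically controllable} if the set $W_{\infty,q,\omega}$ of the positions reached with infinitely many links contains a neighborhood of the origin.

By \cite[Theorem 8]{LLV}, this is the case if $\omega=2\pi d/p$, with $d$ and $p$ positive integers, and $\varphi<q\le q(p)$. Here $q(p)$ is the solution greater than $\varphi$ of
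$$\sum_{k=0}^\infty \frac{f_{pk}}{q^{pk}}=2.$$
This result leaves out the irrational multiples of $\pi$, and its range shrinks to a point as the denominator grows, because $q(p)\to\varphi$. We remove the arithmetic assumption on $\omega$, enlarge the range of $q$ at every angle, and find the optimal range in the limit of small angles.

The proof in \cite{LLV} uses only \emph{full-rotation configurations}, in which every link turns. For geometric lengths, as in the robot finger of \cite{LL12,LL14}, these configurations correspond to expansions with digits $0$ and $1$ in a non-real base $z$, and the closest earlier results belong to that setting. Dar\'oczy and K\'atai \cite{DK88} and Komornik and Loreti \cite{KL07} proved that a disc centered at the origin is representable when $|z|$ is close enough to $1$, depending on $\arg z$. Arguments which are rational multiples of $\pi$ were studied by Lai \cite{Lai12}. Hare and Sidorov \cite{HS16}, using an argument of Kleptsyn, showed that the representable set has non-empty interior whenever $1<|z|\le 2^{1/4}$; their theorem does not assert that the origin is an interior point. For Fibonacci lengths, the later note \cite{Lai15} deals with the one-dimensional problem of the total length.

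In contrast with these results, we let the rotations depend on the target. Our theorems therefore concern the whole workspace, and not its full-rotation part.

Some of the tools are classical. Self-covering sets are the usual way to produce expansions in complex bases, see \cite{DK88,SX03} and, for parallelograms in oblique coordinates, \cite{EJ26}. For lazy expansions we refer to Erd\H os, Jo\'o and Komornik \cite{EJK90}. The inequality defining our critical ratio is an instance of Kakeya's condition \cite{Kak14} for the subsums of a series to fill an interval.

\subsection{Brief description of the main results}

The first result, Theorem \ref{all}, gives local asymptotic controllability for $\varphi<q<\varphi\gamma(\omega)$, where $\gamma$ is an explicit continuous function. In particular it covers the ranges
\begin{align*}
\varphi<q&<5\varphi/4\approx 2.02 &&\text{for every }\omega\in(0,\pi),\\
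\varphi<q&<\sqrt2\,\varphi\approx 2.29 &&\text{for every }\omega\in(0,\pi/3],\\
\varphi<q&<\varphi^2\approx 2.62 &&\text{for every }\omega\in(0,\pi/5].
\end{align*}
The proof provides an explicit reachable disc and a feedback rule for the controls.

The second result, Theorem \ref{sharp}, identifies a constant $q_*\in(2.718,2.725)$ with the following property. If $\varphi<q<q_*$, local asymptotic controllability holds for all sufficiently small $\omega$. If $q>q_*$, it fails for $\omega=2\pi/p$ as soon as the integer $p$ is large enough.

The table compares the upper ends of the ranges of $q$ for $\omega=2\pi/p$, rounded to two decimals. The last entry cannot be improved.
\begin{center}
\medskip
\begin{tabular}{l|ccccc}
 & $p=3$ & $p=4$ & $p=6$ & $p=10$ & $p\to\infty$\\ \hline
\cite[Theorem 8]{LLV} & 1.94 & 1.85 & 1.77 & 1.71 & 1.62\\
Theorems \ref{all} and \ref{sharp} & 2.02 & 2.02 & 2.29 & 2.62 & $q_*\approx2.72$
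\end{tabular}
\medskip
\end{center}

\subsection{Organization of the paper}
Section \ref{smodel} recalls the model and contains the statements of the two theorems. In Section \ref{scontrol} we reduce the problem to the existence of bounded trajectories of an auxiliary control system, and we prove Theorem \ref{all} by constructing invariant sets. Section \ref{slazy} relates small angles to lazy expansions and contains the proof of Theorem \ref{sharp}.

\tableofcontents

\section{The snake-like robot and its workspace}\label{smodel}

Let $f_0=f_1=1$ and $f_{k+2}=f_{k+1}+f_k$, and let $\varphi=(1+\sqrt5)/2$. For $q>\varphi$ and $\omega\in(0,\pi)$ we set
$$l_k:=\frac{f_k}{q^k},\qquad \zeta:=e^{-i\omega},\qquad \zeta^s:=e^{-i\omega s}\quad(s\in\RR).$$
A configuration is given by an extension control $\uu=(u_k)_{k\ge0}$ and a rotation control $\vv=(v_k)_{k\ge 0}$, both in $\{0,1\}^\infty$. Writing $h_k:=v_0+\dots+v_k$, the \emph{asymptotic reachable workspace} is
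$$W_{\infty,q,\omega}:=\left\{\sum_{k=0}^\infty u_k\,l_k\,\zeta^{h_k}\;\middle|\; \uu,\vv\in\{0,1\}^\infty\right\}.$$
The lengths enter our arguments only through the ratios
\begin{equation}\label{ratios}
\beta_k:=\frac{l_k}{l_{k+1}}=\frac{q f_k}{f_{k+1}}\longrightarrow \frac q\varphi\qquad(k\to\infty).
\end{equation}

To state the first result, define the continuous non-increasing function
$$\gamma(\omega):=\begin{cases}
\varphi &\text{if } 0<\omega\le \pi/5,\\
\sqrt{1+2\cos\omega} &\text{if } \pi/5\le\omega\le\arccos(9/32),\\
5/4 &\text{if } \arccos(9/32)\le\omega<\pi.
\end{cases}$$

\begin{theorem}\label{all}
If $\omega\in(0,\pi)$ and $\varphi<q<\varphi\gamma(\omega)$, then $W_{\infty,q,\omega}$ contains a neighborhood of the origin. More precisely,
$$\{x\in\CC\mid |x|\le l_N\cos(\omega/2)\}\subset W_{\infty,q,\omega}$$
for every $N$ such that $(N+2)\omega\ge2\pi$ and $\beta_k\le\gamma(\omega)$ for all $k\ge N$.
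\end{theorem}

The proof is given in Section \ref{proofall}.

\begin{example}
One has $f_k/f_{k+1}\le5/8$ for $k\ge3$. Hence, for every $q\in(\varphi,2]$ and every $\omega\in(0,\pi)$, one may take $N=\lceil 2\pi/\omega\rceil$.
\end{example}

\begin{remark}
Theorem \ref{all} enlarges the range of \cite[Theorem 8]{LLV} at each of the angles considered there. Indeed $2\pi d/p\in(0,\pi)$ forces $p\ge3$. Since $f_k/2^k$ is non-increasing,
$$\sum_{k=0}^\infty\frac{f_{pk}}{2^{pk}}\le\sum_{k=0}^\infty\frac{f_{3k}}{2^{3k}}=\frac{56}{31}<2,$$
so that $q(p)<2<5\varphi/4$.
\end{remark}

\begin{remark}
If $\vv$ is fixed in advance, the points reached by varying $\uu$ are covered, for every $n$, by $2^n$ discs of radius $O((\varphi/q)^n)$. They form a set of zero area when $q>\sqrt2\,\varphi$. Thus, for $\omega<\pi/3$, Theorem \ref{all} includes ratios for which neither the full-rotation configurations nor any other fixed rotation control can fill an open set.
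\end{remark}

We now define the critical ratio. For $\beta\in(1,2)$ let $X_\beta$ be the set of the sequences $\ww\in\{0,1\}^\infty$ such that $w_0=1$ and
\begin{equation}\label{defX}
\sum_{m=1}^\infty\frac{1-w_{k+m}}{\beta^m}\le1\qquad\text{whenever } w_k=1.
\end{equation}
This set is non-empty and compact in the product topology. Put
$$\Psi_\beta(\ww):=\sum_{m=2}^\infty\frac{(m-1)w_m}{\beta^m},\qquad \Phi(\beta):=\min_{\ww\in X_\beta}\Psi_\beta(\ww),$$
and
$$\beta_*:=\sup\{\beta\in(1,2)\mid\Phi(\beta)\ge1\},\qquad q_*:=\varphi\beta_*.$$

\begin{theorem}\label{sharp}
One has $2.718<q_*<2.725$, and the following hold.
\begin{enumerate}
\item[(i)] For every $q_1\in(\varphi,q_*)$ there is $\omega_0>0$ such that $W_{\infty,q,\omega}$ contains a neighborhood of the origin for all $q\in(\varphi,q_1]$ and all $\omega\in(0,\omega_0)$.
\item[(ii)] For every $q>q_*$ there is $p_0$ such that, for all integers $p\ge p_0$, the set $W_{\infty,q,2\pi/p}$ contains no neighborhood of the origin.
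\end{enumerate}
\end{theorem}

The proof occupies Section \ref{slazy}. Let $\bar q(\omega)$ be the supremum of the $q_1$ such that local asymptotic controllability holds at the angle $\omega$ for all $q\in(\varphi,q_1]$. Then the two theorems give
$$\bar q(\omega)\ge\varphi\gamma(\omega),\qquad \liminf_{\omega\to0^+}\bar q(\omega)=\lim_{p\to\infty}\bar q(2\pi/p)=q_*.$$

\begin{remark}
The proofs apply unchanged to any positive lengths $l_k$ such that $l_k/l_{k+1}$ has a limit in $(1,\infty)$, with that limit in the role of $q/\varphi$. This includes the geometric lengths of \cite{LL12,LL14}.
\end{remark}

\section{A control system for the remainders}\label{scontrol}

We measure the vector from the base of the $k$-th link to the target in the frame of that link, with $l_k$ as the unit of length. This normalized remainder obeys the control system
\begin{equation}\label{R}\tag{R}
y_{k+1}=\beta_k\,\zeta^{-v_{k+1}}(y_k-u_k).
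\end{equation}
Let $V_N$ be the set of the initial data $y_N\in\CC$ for which some choice of the controls gives a bounded trajectory $(y_k)_{k\ge N}$. We shall also use the circular sectors
$$D(\rho):=\{r\zeta^s\mid 0\le r\le\rho,\ 0\le s\le1\}.$$

\begin{proposition}\label{reduction}
If $D(\rho)\subset V_N$ and $(N+2)\omega\ge2\pi$, then $W_{\infty,q,\omega}$ contains the closed disc of radius $\rho\, l_N$ centered at the origin.
\end{proposition}

\begin{proof}
Every point $x$ of the disc can be written as $x=l_N\zeta^jy_N$, with $y_N\in D(\rho)$ and $j\in\{0,\dots,N+1\}$. Set $u_k=0$ for $k<N$, and choose $v_0,\dots,v_N$ with $h_N=j$. Choose the remaining controls so that $(y_k)_{k\ge N}$ is bounded. By \eqref{R},
$$u_kl_k\zeta^{h_k}=l_k\zeta^{h_k}y_k-l_{k+1}\zeta^{h_{k+1}}y_{k+1}\qquad(k\ge N).$$
Summing over $k\geq N$ and using $l_k\to0$, we get $\sum_k u_kl_k\zeta^{h_k}=x$.
\end{proof}

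As $\zeta\notin\RR$, we may identify $a+b\zeta$ with $(a,b)\in\RR^2$. Put $\tau:=2\cos\omega$. Since $\zeta^{-1}=\tau-\zeta$, in these coordinates
\begin{equation}\label{rot}
\zeta^{-1}(a,b)=(b+\tau a,\,-a).
\end{equation}
The triangle $T:=\{(a,b)\mid a,b\ge0,\ a+b\le1\}$ has vertices $0$, $1$, $\zeta$, so it contains $D(\cos(\omega/2))$.

\begin{definition}
Let $\beta>1$. A set $Q\subset\CC$ is \emph{$\beta$-invariant} if it is bounded, it is star-shaped with respect to $0$, it contains $T$, and for every $y\in Q$ there is a pair $(u,v)\in\{0,1\}^2$ such that the image $\beta\zeta^{-v}(y-u)$ belongs to $Q$.
\end{definition}

Whenever a number $\beta>1$ is fixed, we write
\begin{equation}\label{notation}
\lambda:=\frac1\beta,\qquad A:=\frac1{\beta-1},\qquad M:=\beta A=A+1=\sum_{m=0}^\infty\lambda^m.
\end{equation}

\subsection{Invariant sets for angles up to $\pi/5$}

\begin{lemma}\label{lsmall}
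If $\varphi\le\tau<2$, there is a $\varphi$-invariant set.
\end{lemma}

\begin{proof}
Let $z:=\tau-1/\tau\in[1,3/2)$ and $\kappa:=\varphi/z$, so that $1\le\kappa\le\varphi\le\tau$. We have $(z-1)/z\le1/3$ and
$$z-1=(\tau-\varphi)\Big(1+\frac1{\varphi\tau}\Big)\le\frac32(\tau-\varphi).$$
Therefore
\begin{equation}\label{kappa}
\frac{\varphi^2}{\kappa}+\kappa=2\varphi+\varphi\,\frac{(z-1)^2}{z}\le2\varphi+\frac\varphi2(\tau-\varphi)\le\varphi+\tau.
\end{equation}
Set $\Lambda(a,b):=a+\kappa b$ and
$$P:=\{(a,b)\mid a,b\ge0,\ \Lambda(a,b)\le\varphi^2\},\qquad Q:=P\cup\varphi^{-1}\zeta P.$$
The set $Q$ is bounded and star-shaped, and it contains $T$. The pair $(u,v)=(0,1)$ maps $\varphi^{-1}\zeta P$ onto $P$.

Let $y=(a,b)\in P$. If $\Lambda(y)\le\varphi$, the pair $(0,0)$ maps $y$ into $P$. If $a\ge1$, so does the pair $(1,0)$, because $\varphi(\varphi^2-1)=\varphi^2$. In the remaining case $a=1-d$ with $0<d\le1$, and $\varphi<\Lambda(y)\le\varphi^2$ gives
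\begin{equation}\label{bd}
\varphi d\le\varphi-1+d<\kappa b\le\varphi+d.
\end{equation}
Here we use the pair $(1,1)$. The image is $\varphi y'$, where $y':=\zeta^{-1}(y-1)=(b-\tau d,d)$.

Suppose that $b\ge\tau d$. Then $y'$ has non-negative coordinates and, by \eqref{bd},
$$\Lambda(y')\le\frac{\varphi+d}{\kappa}+(\kappa-\tau)d.$$
The right-hand side is affine in $d$. It is at most $\varphi$ at $d=0$ because $\kappa\ge1$, and at $d=1$ by \eqref{kappa}. Hence $\varphi y'\in P$.

Suppose that $b<\tau d$. Then
$$\zeta^{-1}y'=\big(\tau b-(\tau^2-1)d,\ \tau d-b\big).$$
Both coordinates are non-negative, because \eqref{bd} gives $b\ge zd$. Moreover
$$\Lambda(\zeta^{-1}y')=d-(\tau-\kappa)(\tau d-b)\le1.$$
Hence $\zeta^{-1}y'\in\varphi^{-2}P$, that is, $\varphi y'\in\varphi^{-1}\zeta P$.
\end{proof}

\subsection{Invariant sets for intermediate angles}

In this range we use a set with a staircase boundary.

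\begin{lemma}\label{lmiddle}
Let $1<\beta\le\varphi$ and $\tau\ge0$, and set $R_j:=1+\lambda+\dots+\lambda^j$. If there is an integer $n\ge0$ such that
\begin{equation}\label{hyp}
\beta^{n+2}\le M\qquad\text{and}\qquad\beta^{n+2}-R_n\le\tau\le\beta^n+\lambda^{n+1},
\end{equation}
then there is a $\beta$-invariant set.
\end{lemma}

\begin{proof}
Let $H:=\beta^{n+1}$. Define $R$ on $[0,H]$ by $R(0):=M$ and $R(b):=R_j$ for $\lambda^{j+1}H<b\le\lambda^jH$. Set
$$Q:=\{(a,b)\mid 0\le b\le H,\ -b/H\le a\le R(b)\}.$$
Since $R$ is non-increasing and $1\le R\le M$, the set $Q$ is bounded and star-shaped, and it contains $T$. Let $(a,b)\in Q$.

Suppose that $b\le\lambda H$, and take $v=0$. As $R(b)=1+\lambda R(\beta b)$, the image lies in $Q$ exactly when
$$a-u\in I:=[-b/H,\ R(b)-1].$$
The length of $I$ is at least $1$. Indeed, if $\lambda^{j+1}H<b\le\lambda^jH$ with $j\ge1$, then
$$R(b)+b/H>R_{j+1}\ge1+\lambda+\lambda^2\ge2,$$
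and also $R(0)=M\ge2$. Thus $I\cup(I+1)=[-b/H,R(b)]$, and a suitable $u$ exists.

Suppose that $b>\lambda H$. Then $|a|\le1$, so we can choose $u$ with $0\le u-a\le1$. Take $v=1$. By \eqref{rot} the image is $(a',b')$, where
$$b'=\beta(u-a)\in[0,\beta]\subset[0,H],\qquad a'=\beta b-\tau b'.$$
We have $a'+b'/H\ge H-\tau b'+b'/H$. The right-hand side is affine in $b'$, positive at $b'=0$, and non-negative at $b'=\beta$ by \eqref{hyp}. Hence $a'\ge-b'/H$.

Finally $a'\le\beta^{n+2}-\tau b'$, which is at most $R(0)$ if $b'=0$. Otherwise $\lambda^{j+1}H<b'\le\lambda^jH$ for some $j\ge n$. Then $b'>\theta:=\lambda^{j-n}$, and \eqref{hyp} gives
$$a'\le(1-\theta)\beta^{n+2}+\theta(\beta^{n+2}-\tau)\le(1-\theta)M+\theta R_n=R_j=R(b'),$$
where we used $R_j=M(1-\lambda^{j+1})$.
\end{proof}

\subsection{Invariant sets for large angles}

For large angles we let the remainder visit both sides of the current link.

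\begin{lemma}\label{llarge}
If $-2<\tau\le1/5$, there is a $5/4$-invariant set.
\end{lemma}

\begin{proof}
Let $\beta:=5/4$ and $t:=-\tau\in[-1/5,2)$. Set $Q:=Q^+\cup Q^-$, where
\begin{align*}
Q^+&:=\{(a,b)\mid 0\le b\le\tfrac94,\ \ a\ge-\tfrac95,\ \ a+2b\le5,\ \ b-(2+t)a\le4\},\\
Q^-&:=\{(a,b)\mid a\ge0,\ \ b\le0,\ \ a-5b\le5\}.
\end{align*}
Both sets are bounded and convex and contain $0$, and $T\subset Q^+$. For $v=1$ the image of $(a,b)$ is
$$(B+tb',\,b'),\qquad\text{where } B:=\beta b,\quad b':=\beta(u-a).$$

\emph{Points of $Q^-$.} We take $u=1$. If $a\ge1$, the choice $v=0$ gives a point of $Q^-$, because $\beta(a-1-5b)\le5$. The part of $Q^-$ where $a\le1$ is the quadrilateral with vertices $(1,0)$, $(0,0)$, $(0,-1)$, $(1,-\frac45)$. For $v=1$ their images are
$$(0,0),\qquad\big(\tfrac54t,\tfrac54\big),\qquad\big(\tfrac54(t-1),\tfrac54\big),\qquad(-1,0).$$
These four points lie in $Q^+$, since $-\frac15\le t\le2$ and $(2+t)(1-t)\le\frac{54}{25}<\frac{11}5$. By convexity the whole quadrilateral is mapped into $Q^+$.

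\emph{Oblique sections of $Q$.} For $0\le B\le\frac{45}{16}$ define
$$\mu(B):=\min\Big\{\frac B2,\frac{5-B}{5-t}\Big\},\qquad\nu(B):=\min\Big\{\frac94,\frac{5-B}{2+t}\Big\}.$$
We claim that
\begin{equation}\label{section}
(B+tb',b')\in Q\qquad\text{for all } b'\in[-\mu(B),\nu(B)].
\end{equation}
Write $a':=B+tb'$. If $-\mu(B)\le b'\le0$, then $a'\ge B+2b'\ge0$ and $a'-5b'\le5$, so the point is in $Q^-$. If $0\le b'\le\nu(B)$, then $b'\le\frac94$ and $a'+2b'\le5$. The other two inequalities defining $Q^+$ are clear if $a'\ge0$. If $a'<0$, then $t<0$ and $a'\ge-\frac9{20}$, so that $b'-(2+t)a'\le\frac94+\frac9{10}<4$. This proves \eqref{section}.

The function $\mu+\nu$ is concave. At $B=0$ it is at least $\frac54$, and at $B=\frac{45}{16}$ it equals
$$\frac{35}{16}\Big(\frac1{5-t}+\frac1{2+t}\Big)\ge\frac{35}{16}\cdot\frac47=\frac54.$$
So the interval in \eqref{section} always has length at least $\beta$.

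\emph{Points of $Q^+$.} Let $(a,b)\in Q^+$. Then $B=\beta b\in[0,\frac{45}{16}]$, and the inequalities $a\ge-\frac95$ and $b-(2+t)a\le4$ say precisely that $-\beta a\le\nu(B)$. If $\beta(1-a)\ge-\mu(B)$, then one of the numbers $-\beta a$ and $\beta(1-a)$ lies in $[-\mu(B),\nu(B)]$. In this case we take $v=1$ and conclude by \eqref{section}.

Otherwise $a>1+\frac45\mu(B)$. This forces $B<\frac94$. Indeed, for $B\ge\frac94$ we would have $\mu(B)\ge\frac5{26}(5-B)$, and hence
$$a+2b>1+\frac2{13}(5-B)+\frac85B\ge1+\frac{11}{26}+\frac{18}5>5.$$
Now take $(u,v)=(1,0)$. The image $(a',B)$ satisfies $a'>0$, $0\le B<\frac94$ and $a'+2B=\beta(a+2b-1)\le5$. Hence it belongs to $Q^+$.
\end{proof}

\subsection{Proof of Theorem \ref{all}}\label{proofall}

For every $\omega\in(0,\pi)$ there is a $\gamma(\omega)$-invariant set $Q$, as the following cases show.
\begin{itemize}
\item If $\tau\ge\varphi$, that is, $\omega\le\pi/5$, apply Lemma \ref{lsmall}.
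\item If $\frac9{16}\le\tau\le\varphi$, apply Lemma \ref{lmiddle} with $n=0$ and $\beta=\sqrt{1+\tau}\le\varphi$. Condition \eqref{hyp} holds because $\beta(\beta-1)\le1$ and $\beta^2-1=\tau\le\varphi\le1+\lambda$.
\item If $\frac15\le\tau\le\frac9{16}$, apply Lemma \ref{lmiddle} with $n=1$ and $\beta=\frac54$. Condition \eqref{hyp} reads $\frac{125}{64}\le5$ and $\frac{49}{320}\le\tau\le\frac{189}{100}$.
\item If $\tau\le\frac15$, apply Lemma \ref{llarge}.
\end{itemize}
Integers $N$ as in the statement exist by \eqref{ratios}. Since $Q$ is star-shaped and $\beta_k\le\gamma(\omega)$ for $k\ge N$, the pair of controls attached to a point $y_k\in Q$ gives $y_{k+1}\in Q$ in \eqref{R}. Thus
$$D(\cos(\omega/2))\subset T\subset Q\subset V_N,$$
and Proposition \ref{reduction} completes the proof. \qed

\section{A characterization of the small-angle threshold via lazy expansions}\label{slazy}

\subsection{Some basic facts about lazy expansions}

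Fix $\beta>1$ and recall the notation \eqref{notation}. Let $\sigma$ be the shift on $\{0,1\}^\infty$. The value and the first moment of a sequence $\ww$ are
$$\xi(\ww):=\sum_{m=0}^\infty w_m\lambda^m\in[0,M],\qquad G(\ww):=\sum_{m=0}^\infty m\,w_m\lambda^m.$$
Up to normalization, this is the pair of coordinates in the Jordan block case of \cite{HS16}. Rearranging the series gives
\begin{equation}\label{ident}
G(\ww)=\xi(\ww)-w_0+\lambda G(\sigma\ww)=\sum_{j=1}^\infty\lambda^j\xi(\sigma^j\ww),\qquad\Psi_\beta(\ww)=\lambda G(\sigma\ww).
\end{equation}
In particular
\begin{equation}\label{GPsi}
G(\ww)-\xi(\ww)=\Psi_\beta(\ww)-1\qquad\text{if } w_0=1.
\end{equation}
Since $m\le n+\max\{m-n,0\}$, we also have
\begin{equation}\label{Gupper}
G(\ww)\le n\,\xi(\ww)+\lambda^{n-1}A^2\qquad(n=1,2,\dots).
\end{equation}

\begin{remark}
The following picture motivates the definition of $\beta_*$; it is not used in the proofs. For small $\omega$, turning the $j$-th junction moves the end effector sideways by about $\omega$ times the length of the rest of the arm. For geometric lengths, this length is $\lambda^j\xi(\sigma^j\ww)$. By \eqref{ident} and \eqref{GPsi}, if $w_0=1$ then $\Psi_\beta(\ww)\ge1$ says that the first of these displacements does not exceed the sum of the later ones. This is Kakeya's condition.
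\end{remark}

Now let $\beta<2$, so that $A>1$. When $w_k=1$, the sum in \eqref{defX} equals $M-\xi(\sigma^k\ww)$. Hence $\ww\in X_\beta$ if and only if $w_0=1$ and
\begin{equation}\label{X2}
\xi(\sigma^k\ww)\ge A\qquad\text{whenever } w_k=1.
\end{equation}
It follows that every element of $X_\beta$ has infinitely many ones. By \eqref{defX} the set $X_\beta$ grows with $\beta$, so $\Phi$ is strictly decreasing on $(1,2)$. Consequently
\begin{equation}\label{sides}
\Phi>1\ \text{ on }(1,\beta_*),\qquad\Phi<1\ \text{ on }(\beta_*,2).
\end{equation}

The \emph{lazy expansion} of $x\in[0,M]$ is the sequence $\ww$ defined by
$$x_0=x,\qquad w_k=\begin{cases}1&\text{if }x_k>A,\\0&\text{otherwise,}\end{cases}\qquad x_{k+1}=\beta(x_k-w_k).$$
All the $x_k$ lie in $[0,M]$, whence $x_k=\xi(\sigma^k\ww)$. By \eqref{X2}, the lazy expansion of any $x\in(A,M]$ belongs to $X_\beta$. Moreover, $w_k=0$ implies $\xi(\sigma^k\ww)\le A$ for an arbitrary sequence. So any sequence for which all the inequalities \eqref{X2} are strict is the lazy expansion of its value.

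\subsection{Explicit bounds for $q_*$}

For $\ww\in X_\beta$, let $n=n(\ww)$ be the least positive index with $w_n=1$, and let $\ww':=\sigma^n\ww\in X_\beta$. Then
\begin{equation}\label{block}
\xi(\ww)-1=\lambda^n\xi(\ww'),\qquad G(\ww)=n\,(\xi(\ww)-1)+\lambda^nG(\ww').
\end{equation}

\begin{lemma}\label{lest}
Let $1.68\le\beta\le1.684$ and $\ww\in X_\beta$. Then $n(\ww)\le3$ and $G(\ww)\ge1.59$. If $n(\ww)=1$ or $\xi(\ww)\ge1.6$, then $G(\ww)>1.7$.
\end{lemma}

\begin{proof}
In this range $0.5938\le\lambda\le0.5953$ and $1.4619\le A\le1.4706$. As $\lambda+\lambda^2+\lambda^3>1$, condition \eqref{defX} gives $n(\ww)\le3$.

Let $G_0$ be the minimum of $G$ on $X_\beta$. Applying \eqref{block} and \eqref{X2} to a minimizer, we find
$$(1-\lambda^n)G_0\ge n\max\{\lambda^nA,\ A-1\}.$$
For $n=1,2,3$ this gives, respectively,
$$G_0\ge A^2>2,\qquad G_0\ge\frac{2A}{\beta^2-1}>1.59,\qquad G_0\ge\frac{3(A-1)}{1-\lambda^3}>1.75.$$
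Thus $G_0\ge1.59$.

We use \eqref{block} again. If $n(\ww)=1$, then $G(\ww)\ge\lambda(A+1.59)>1.8$. If $\xi(\ww)\ge1.6$, then $G(\ww)\ge1.2+1.59\lambda^2>1.7$ when $n(\ww)=2$, and $G(\ww)\ge1.8$ when $n(\ww)=3$.
\end{proof}

Let $\ee:=(10)^\infty$ be the alternating sequence. One has
$$\xi(\ee)=\frac{\beta^2}{\beta^2-1},\qquad G(\ee)=\frac{2\beta^2}{(\beta^2-1)^2}.$$

\begin{proposition}\label{pbounds}
One has $1.68\le\beta_*\le1.684$. In particular $2.718<q_*<2.725$.
\end{proposition}

\begin{proof}
If $\varphi<\beta<2$, then $\xi(1\ee)>\xi(\ee)>A$, so the sequence $1\ee=1101010\cdots$ belongs to $X_\beta$. Since $(1.684^2-1)^2>3.37>2\cdot1.684$, and $\Psi_\beta(1\ee)$ decreases with $\beta$, we have
\begin{equation}\label{1e}
\Psi_\beta(1\ee)=\lambda G(\ee)=\frac{2\beta}{(\beta^2-1)^2}<1\qquad\text{for }\beta\ge1.684.
\end{equation}
This proves the upper bound.

Now let $\beta=1.68$. Then
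$$A=1.47058\ldots,\qquad\xi(\ee)=1.54872\ldots,\qquad G(\ee)=1.69965\ldots$$
We first show that $G>\beta$ on $X_\beta$. Every $\ww\in X_\beta$ other than $\ee$ has the form $(10)^j\zz$, with $j\ge0$, $\zz\in X_\beta$ and $n(\zz)\in\{1,3\}$. Since $\ee=(10)^j\ee$,
\begin{equation}\label{compare}
G(\ee)-G(\ww)=\lambda^{2j}\Big(2j\big(\xi(\ee)-\xi(\zz)\big)+G(\ee)-G(\zz)\Big).
\end{equation}

If $n(\zz)=1$, then $\xi(\zz)\ge1+\lambda A>\xi(\ee)$, and $G(\zz)>G(\ee)$ by Lemma \ref{lest}. Hence $G(\ww)>G(\ee)>\beta$.

If $n(\zz)=3$, then $\xi(\zz')\ge\beta^3(A-1)>2.23$. Applying \eqref{block} to $\zz'$ and then to $\zz$, we get
\begin{align*}
G(\zz')&\ge\min\{1.23+1.59\lambda,\ 2\cdot1.23\}>2.17,\\
G(\zz)&\ge3(A-1)+2.17\lambda^3>1.869.
\end{align*}
As $\xi(\zz)\ge A$, equation \eqref{compare} yields
$$G(\ee)-G(\ww)\le\lambda^{2j}(0.1564\,j-0.169).$$
The right-hand side is negative for $j\le1$ and smaller than $0.0181$ for $j=2$. It decreases for $j\ge2$, because the ratio of consecutive values is at most $2.1\lambda^2<1$. Hence $G(\ww)>1.681>\beta$ in this case too.

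Finally, let $\ww\in X_\beta$ and $n=n(\ww)$. By \eqref{GPsi} and \eqref{block},
$$\Psi_\beta(\ww)=(n-1)(\xi(\ww)-1)+\lambda^nG(\ww')>(n-1)(A-1)+\lambda^{n-1}.$$
The last expression is at least $1$ for $n=1,2,3$. Therefore $\Phi(1.68)>1$.
\end{proof}

\subsection{Local controllability below the threshold}

The strategy is to extend a link only when the distance from the target nearly forces it, and to turn whenever the direction of the target is not overshot.

\begin{lemma}\label{lreturn}
Let $1<\beta<\beta_*$. There are $\varepsilon,\rho>0$, depending only on $\beta$, with the following property. If $0<\omega<\varepsilon$ and $|\beta_k-\beta|<\varepsilon$ for all $k\ge N$, then $D(\rho)\subset V_N$.
\end{lemma}

\begin{proof}
Choose $\beta'\in(\beta,\beta_*)$, and then $\delta>0$ with $A-\delta>1$ and $(1+\delta)\beta\le\beta'$. Set $\rho:=M-\delta$.

Suppose that a sequence $\ww$ satisfies
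\begin{equation}\label{almost}
w_0=1,\qquad\xi(\sigma^k\ww)\ge A-\delta\quad\text{whenever } w_k=1.
\end{equation}
Then the sums in \eqref{defX} are at most $1+\delta$ in base $\beta$, and hence at most $1$ in base $\beta'$. So $\ww\in X_{\beta'}$, and $\Psi_\beta(\ww)\ge\Psi_{\beta'}(\ww)>1$ by \eqref{sides}. In view of \eqref{GPsi}, condition \eqref{almost} therefore implies $G(\ww)>\xi(\ww)$.

\medskip
\emph{Claim.} There is an integer $m\ge1$ with the following property. For every $\omega\in(0,1/m)$ and all numbers $\beta_0,\dots,\beta_{m-1}$ with $|\beta_k-\beta|<1/m$, system \eqref{R} can steer every $y_0\in D(\rho)$ to a point $y_k\in D(\rho)$ with $1\le k\le m$.

\medskip
The lemma follows from the claim with $\varepsilon=1/m$. Indeed, repeated application gives a trajectory that returns to $D(\rho)$ at least once every $m$ steps, and such a trajectory is bounded.

Assume that the claim is false, and take a counterexample $(\omega,(\beta_k),y_0)$ for each $m$. We omit the dependence on $m$ from the notation. For large $m$ we have $|y_0|\ge A-\delta$: otherwise $u_0=v_1=0$ would give $y_1\in D(\rho)$, because $\beta(A-\delta)=M-\beta\delta<\rho$. Consider the trajectory with the controls
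$$v_{k+1}=1,\qquad u_k=\begin{cases}1&\text{if }|y_k|\ge A-\delta,\\0&\text{otherwise,}\end{cases}$$
and write $y_k=r_k\zeta^{s_k}$ with $r_k=|y_k|$ and $-\pi<\omega s_k\le\pi$. By a diagonal argument we may let $m\to\infty$ along a subsequence on which $r_0$ and $s_0$ converge and each $u_k$ is eventually equal to a constant $w_k$. Note that $w_0=1$.

We show by induction that $r_k$ and $s_k$ have finite limits $\bar r_k>0$ and $\bar s_k$. If this holds for $k$, then
$$\Re(y_k-u_k)\to\bar r_k-w_k,\qquad-\frac{\Im(y_k-u_k)}{\omega}\to\bar r_k\bar s_k.$$
The first limit is positive, because $w_k=1$ implies $\bar r_k\ge A-\delta>1$. Hence the limits exist for $k+1$, and
\begin{equation}\label{limit}
\bar r_{k+1}=\beta(\bar r_k-w_k),\qquad\bar r_{k+1}(\bar s_{k+1}+1)=\beta\,\bar r_k\bar s_k.
\end{equation}

If $\bar r_k\le\rho$, then $\bar r_k-w_k\le A-\delta$ for both values of $w_k$. By induction, $\bar r_k\le M-\beta\delta<\rho$ for all $k\ge1$. Since $(\bar r_k)$ is bounded, the first equation in \eqref{limit} gives $\bar r_k=\xi(\sigma^k\ww)$. Thus $\ww$ satisfies \eqref{almost}. The second equation, together with \eqref{ident} and $\bar s_0\le1$, gives
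$$\lambda^k\bar r_k\bar s_k=\bar r_0\bar s_0-\sum_{j=1}^k\lambda^j\bar r_j\ \xrightarrow[k\to\infty]{}\ \xi(\ww)\bar s_0-G(\ww)<0.$$
So $\bar s_K<0$ for some $K$.

Take $m\ge K$ in the subsequence, so large that $s_K<0$ and that $0<r_k\le\rho$ and $\omega|s_k+1|<\pi$ for $1\le k\le K$. Let $k\in\{1,\dots,K\}$ be the first index with $s_k<0$. Since $s_{k-1}\ge0$,
$$\Im(\zeta y_k)=\beta_{k-1}\Im(y_{k-1})\le0.$$
Therefore $0\le s_k+1<1$, that is, $\zeta y_k\in D(\rho)$. But $\zeta y_k$ is the state reached at time $k$ when $v_k=1$ is replaced by $v_k=0$. This contradicts the choice of $y_0$.
\end{proof}

\subsubsection{Proof of Theorem \ref{sharp}(i)}
We may assume $q_1>3\varphi/2$. For $\beta\in[3/2,q_1/\varphi]$ let $\varepsilon_\beta$ be given by Lemma \ref{lreturn}. Finitely many of the intervals $(\beta-\varepsilon_\beta,\beta+\varepsilon_\beta)$ cover $[3/2,q_1/\varphi]$. Let $\omega_0$ be the smallest among their radii and $\pi/5$, and let $0<\omega<\omega_0$.

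If $\varphi<q<3\varphi/2$, then Theorem \ref{all} applies. If $3\varphi/2\le q\le q_1$, then $q/\varphi$ lies in one of the chosen open intervals, and by \eqref{ratios} so does $\beta_k$ for all large $k$. The conclusion follows from Lemma \ref{lreturn} and Proposition \ref{reduction}, with $N$ large. \qed

\subsection{Unreachable points above the threshold}

We look for a distance from the base at which all extension controls, and not only the lazy one, violate Kakeya's condition. The first step is to show that, near $\beta_*$, the lazy expansion has the largest first moment.

\begin{lemma}\label{lopt}
Let $1.68\le\beta\le1.684$. For $x\in[0,M]$ let $g(x)$ be the value of $G$ at the lazy expansion of $x$. Then $G(\ww)\le g(\xi(\ww))$ for every $\ww\in\{0,1\}^\infty$.
\end{lemma}

\begin{proof}
We first prove that
\begin{equation}\label{bellman}
g(x)\ge x-d+\lambda\, g(\beta(x-d))
\end{equation}
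whenever $d\in\{0,1\}$ and both $x$ and $\beta(x-d)$ lie in $[0,M]$. By \eqref{ident}, equality holds if $d$ is the first lazy digit of $x$. The only other possibility is $d=1$ and $1\le x\le A$. Then $g(x)=x+\lambda g(\beta x)$, and \eqref{bellman} becomes
$$g(\beta(x-1))\le\beta+g(\beta x).$$
Since $\beta x\ge\beta>A$, Lemma \ref{lest} shows that the right-hand side is at least $1.68+1.59>3$. By \eqref{Gupper} with $n=2$, the left-hand side is at most $2\beta(A-1)+\lambda A^2<2.9$. This proves \eqref{bellman}.

Set $\Delta(\ww):=g(\xi(\ww))-G(\ww)$. By \eqref{ident} and \eqref{bellman} we have $\Delta(\ww)\ge\lambda\Delta(\sigma\ww)$. As $\Delta$ is bounded, iteration gives $\Delta\ge0$.
\end{proof}

\begin{lemma}\label{lbad}
Let $\beta>\beta_*$. There are $\bar x>0$ and $\theta\in[0,1)$ such that $G(\ww)\le\theta\,\xi(\ww)$ for every $\ww$ in the set
$$E:=\{\ww\in\{0,1\}^\infty\mid w_0=1,\ \xi(\ww)=\beta^j\bar x\text{ for some } j\in\ZZ\}.$$
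\end{lemma}

\begin{proof}
If $w_0=1$ then $\xi(\ww)\in[1,M]$, so only finitely many $j$ occur and $E$ is compact. By \eqref{GPsi} it suffices to find $\bar x$ such that $\Psi_\beta<1$ on $E$.

If $\beta\ge2$, then $\Psi_\beta(\ww)\le A^2\le1$. The value $1$ requires $\beta=2$ and $w_m=1$ for all $m\ge2$, and then $\xi(\ww)\in\{3/2,2\}$ when $w_0=1$. So $\bar x=5/4$ works.

Let $\beta_*<\beta<2$. By Proposition \ref{pbounds}, $\beta>1.68$. We first find a number $z$ such that
\begin{equation}\label{z}
z\le1.6,\qquad1+\lambda z>A,\qquad G(\ww)<\beta\ \text{ whenever }\xi(\ww)=z.
\end{equation}

If $\beta\ge1.684$, take $z:=\xi(\ee)<1.6$, so that $1+\lambda z=\xi(1\ee)>A$. Since $\beta>\varphi$, we have $z>A$ and $\beta(z-1)=\lambda z<1$. Hence $\xi(\ww)=z$ forces $w_0=1$, $w_1=0$ and $\xi(\sigma^2\ww)=z$. It follows that $\ww=\ee$, and $G(\ee)<\beta$ by \eqref{1e}.

If $\beta<1.684$, choose $\beta'\in(\beta_*,\beta)$. By \eqref{sides} there is $\uu\in X_{\beta'}$ with $\Psi_{\beta'}(\uu)<1$, and then also $\Psi_\beta(\uu)<1$. In base $\beta$ the inequalities \eqref{defX} for $\uu$ are strict. Hence $\uu$ and $\sigma\uu$ are the lazy expansions of their values. Take $z:=\xi(\sigma\uu)$. Then $1+\lambda z=\xi(\uu)>A$. By Lemma \ref{lopt}, $\xi(\ww)=z$ implies
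$$G(\ww)\le G(\sigma\uu)=\beta\,\Psi_\beta(\uu)<\beta.$$
Finally $z\le1.6$, for otherwise $\sigma\uu\in X_\beta$, and Lemma \ref{lest} would give $G(\sigma\uu)>1.7>\beta$. So \eqref{z} holds in both cases.

Set $\bar x:=1+\lambda z$. Then $\beta\bar x>M$ and $\bar x<2<\beta^2$, so every $\ww\in E$ has value $\bar x$ or $\lambda\bar x$. In the first case $\xi(\sigma\ww)=z$, and $G(\sigma\ww)<\beta$ by \eqref{z}. In the second case
$$\xi(\sigma\ww)=\bar x-\beta\le1+\frac{1.6}{1.68}-1.68<0.273,$$
and \eqref{Gupper} with $n=3$ gives $G(\sigma\ww)\le0.819+\lambda^2A^2<1.6<\beta$. In both cases $\Psi_\beta(\ww)=\lambda G(\sigma\ww)<1$.
\end{proof}

\subsubsection{Proof of Theorem \ref{sharp}(ii)}
Let $\beta:=q/\varphi>\beta_*$. Take $\bar x$, $\theta$ and $E$ from Lemma \ref{lbad}, and fix $s\in(\theta,1)$. By \eqref{ratios} there are $C>0$ and $\eta\in(0,1)$ such that
\begin{equation}\label{decay}
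l_{j+m}/l_j\le C\eta^m\qquad\text{for all } j,m\ge0.
\end{equation}

Suppose that, for infinitely many $p$, the workspace with $\omega=2\pi/p$ contains a neighborhood of the origin. For each such $p$ there are an index $n\ge p$ and controls $\uu,\vv$ with
$$l_n\,\bar x\,\zeta^s=\sum_{k=0}^\infty u_kl_k\zeta^{h_k}.$$
Let $j$ be the first index with $u_j=1$, and set
$$c_m:=u_{j+m}\frac{l_{j+m}}{l_j},\qquad d_m:=h_{j+m}-h_j\in[0,m],$$
$$Z:=\sum_{m=0}^\infty c_m\ge1,\qquad\bar d:=\frac1Z\sum_{m=0}^\infty c_md_m.$$
By \eqref{decay}, the quantities $Z$, $\bar d$ and $\sum_m c_m(d_m-\bar d)^2$ are bounded independently of $p$. Since $\sum_m c_m(d_m-\bar d)=0$, Taylor's formula gives
$$\frac{l_n}{l_j}\,\bar x\,\zeta^{\,s-h_j-\bar d}=\sum_{m=0}^\infty c_me^{-i\omega(d_m-\bar d)}=Z+O(\omega^2).$$
We compare moduli and arguments. As $h_j$ and $2\pi/\omega=p$ are integers, we obtain
\begin{equation}\label{modarg}
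\frac{l_n}{l_j}\,\bar x=Z+O(\omega^2),\qquad\operatorname{dist}(s-\bar d,\ZZ)=O(\omega).
\end{equation}

The first relation keeps $l_n/l_j$ away from $0$ and $\infty$. By \eqref{decay}, $n-j$ is bounded, and so $j\to\infty$ as $p\to\infty$. Pass to a subsequence on which $n-j$ equals a constant $k_0$ and $\sigma^j\uu$ converges to a sequence $\ww$, necessarily with $w_0=1$. By \eqref{ratios}, \eqref{decay} and dominated convergence,
$$\frac{l_n}{l_j}\to\lambda^{k_0},\qquad Z\to\xi(\ww),\qquad\sum_{m=0}^\infty m\,c_m\to G(\ww).$$
Thus $\xi(\ww)=\lambda^{k_0}\bar x$, so that $\ww\in E$. As $0\le d_m\le m$, we have $\bar d\ge0$ and
$$\limsup\bar d\le\frac{G(\ww)}{\xi(\ww)}\le\theta.$$
All the limit points of $s-\bar d$ therefore lie in $[s-\theta,s]\subset(0,1)$. This contradicts the second relation in \eqref{modarg}. \qed

\section{Conclusions}

Choosing the rotations according to the target makes the Fibonacci manipulator locally asymptotically controllable at every angle in $(0,\pi)$, for all scaling ratios in $(\varphi,5\varphi/4)$. Along the angles $2\pi/p$, the maximal interval of controllability with left endpoint $\varphi$ does not collapse: its right endpoint tends to $q_*\approx2.72$. In the range of Theorem \ref{all} the controls are computed one link at a time, and stopping after $n$ links leaves an error $O((\varphi/q)^n)$.

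Some questions remain. The function $\gamma$ is not optimal for small angles, by Theorem \ref{sharp}, and we do not claim that it is optimal elsewhere. For the best constant valid at all angles we only know that $5\varphi/4\le\inf_\omega\bar q(\omega)\le q_*$. The numbers $\omega_0$ and $p_0$ in Theorem \ref{sharp} come from compactness arguments and are not explicit, and the case $q=q_*$ is left undecided.

\end{document}
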